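# Condensation in diluted $p$-spin models with a global constraint: phase diagram and free energy

Claude

*Autonomous unpublished manuscript*

## Abstract

When the interactions of a $p$-spin model with continuous spins are diluted, a vanishing fraction of the spins may absorb a finite share of the global constraint. We determine when this happens for $p\ge3$ and the constraint $\sum_i|\sigma_i|^r=N$, $r\ge2$. There are $M=N^{\delta+o(1)}$ randomly placed interactions, $\delta>1$, with symmetric sub-Gaussian couplings.

We obtain the critical line in the $(\delta,r)$ plane. On one side the free energy is that of the fully-connected model and all spins are $O((\log N)^{1/r})$. On the other the free energy is superextensive and condensation is complete. For every $p$, the scaling prediction $\delta_c=2p/r-1$ fails on intervals adjacent to $r=2$ and $r=p$. For Gaussian couplings and all but at most two values of $r\in(2,p)$, we also resolve the critical window. There the free energy is expressed through the fully-connected one by a one-dimensional variational formula, and the transition is first order.

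For the spherical constraint, the Crisanti–Sommers free energy is exact at all temperatures once $M$ exceeds a constant times $N^{p-1}\log N$. For Gaussian couplings this order cannot be lowered.

## I. Introduction

The fully-connected spherical $p$-spin model is one of the few glassy systems that can be solved exactly. Its free energy was found by Crisanti and Sommers [2] and established rigorously in [3,4]. Random lasers and numerical simulations call for *diluted* versions, where the degree diverges but most interactions are missing. Each remaining coupling is then stronger, and the system may lower its energy by moving the constraint onto a few spins.

Gradenigo, Angelini, Leuzzi and Ricci-Tersenghi [1] rederived the fully-connected solution by the cavity method in preparation for the diluted problem. They left open the value of the exponent $\delta_c$ at which a model with $N^\delta$ interactions condenses, and the way a different constraint can prevent this.

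The available answers are scaling arguments, which put the whole constraint on a bounded number of spins. They give $\delta_c=p-1$ on the sphere [5], and $\delta_c=2p/r-1$ for the constraint $\sum_i|\sigma_i|^r=N$ [6, Eq. (15)].

The closest rigorous results concern related questions. Sawhney and Sellke [7] proved universality of the fully-connected free energy on spheres and $\ell^q$ balls. Kim [8] obtained a variational formula for the competition between the bulk and one heavy-tailed coupling on the complete graph. The Euclidean injective norm of sparse random tensors is now known up to constant factors [9–12], and general bounds on $\ell^r$ injective norms are given in [13]. Such bounds do not determine the free energy.

Here we answer the questions of [1] on random hypergraphs. The scaling argument misses a competitor, the *sunflower*: a few spins of order $N^{1/r}$, together with all the interactions containing them. We prove that the phase diagram is determined by single interactions and sunflowers, and that no other structure changes it.

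More in detail: Sec. II defines the model and states the results. In Sec. III we bound the energy of every configuration, using the division into light and heavy terms of Kahn and Szemerédi [14]. In Sec. IV a cavity argument turns these bounds into statements about the Gibbs measure. The longer computations, for the energy of the condensate and for the spherical constraint, are in the Appendices.

## II. Diluted models with a global constraint

### A. The model

Fix $p\ge3$, $r\ge2$, $\beta>0$ and $1<\delta\le p$, and let $M=N^{\delta+o(1)}$. Each $p$-subset $a\subset[N]$ is an edge independently with probability $\pi=M/\binom Np$. On edges we set $J_a=\gamma g_a$, with $\gamma=\sqrt{N/2M}$, and otherwise $J_a=0$. The $g_a$ are independent copies of a fixed symmetric sub-Gaussian variable $g$ of variance one. The energy is $-H$, where
$$
H(\sigma)=\sum_aJ_a\sigma^a,\qquad \sigma^a=\prod_{i\in a}\sigma_i,\qquad Z=\int e^{\beta H}d\nu .
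$$
The probability measure $\nu$ is Lebesgue measure with the Dirac constraint $\sum_i|\sigma_i|^r=N$. Under $\nu$ the signs are uniform and $(|\sigma_i|^r/N)_i$ is Dirichlet with parameters $1/r$.

Let $f_N(\beta)=N^{-1}\mathbb E\log Z$ for the fully-connected model ($\pi=1$) with Gaussian couplings and the same constraint. It is convex, with $0\le f_N(\beta)\le C\beta^2$. Hence it is nondecreasing and locally Lipschitz, uniformly in $N$.

Fix a sufficiently small $\epsilon=\epsilon(p,r,\delta)>0$. A spin is *large* if $|\sigma_i|>L:=N^{\epsilon/r}$. Let $S(\sigma)$ be the set of large spins, so that $|S(\sigma)|\le N^{1-\epsilon}$. We write $\sigma_S$ for $\sigma$ set to zero outside $S$, and
$$
\mu_S=\sum_{i\in S}|\sigma_i|^r,\qquad \mu=\mu_{S(\sigma)},\qquad \mathcal B=\{\sigma:\ \mu_{[N]}\le N\}.
$$
Thus $\mu/N$ is the condensed fraction. The best energy of a condensate is
$$
\Lambda_N=N^{-1}\max\{H(\sigma):\ \sigma\in\mathcal B,\ |\operatorname{supp}\sigma|\le N^{1-\epsilon}\}.
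$$

Probabilities refer to the disorder together with a Gibbs sample $\sigma$. Limits are in probability, and "w.h.p." means with probability tending to one. The model is *equipartite* if w.h.p. $\max_i|\sigma_i|\le C(\log N)^{1/r}$, and the participation ratio $N^{-2}\sum_i|\sigma_i|^{2r}$ is $O(1/N)$ in probability.

### B. The critical line

Put
$$
k=\min(\lfloor\delta\rfloor,p-1),\qquad \theta=\delta-k,\qquad \ell=p-k .
$$
A set of $k$ sites, the *core*, lies on average in $D=\pi\binom{N-k}{\ell}=N^{\theta+o(1)}$ edges. The other $\ell$ sites of each such edge form a *petal*. Define
$$
G(b)=\frac{p-\ell b-(b-\theta)_+}{r}-\frac{\delta-1}2+b,\qquad G_*=\max_{0\le b\le1}G(b).
$$
A condensate on one edge has energy of order $N^{G(0)}$, and one on a whole sunflower has energy of order $N^{G(\theta)}$. The larger exponent equals one at
$$
\boxed{\,r_c(\delta)=\max\Big\{\frac{2p}{\delta+1},\ \frac{2(p-\ell\theta)}{k+1-\theta}\Big\}\,}\tag{1}
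$$
This function decreases continuously from $p$ to $2$ on $[1,p-1]$, and equals $2$ on $[p-1,p]$.

**Theorem 1.**

(a) If $r>r_c(\delta)$, the model is equipartite and $N^{-1}\log Z=f_N(\beta)+o(1)$.

(b) If $2\le r<r_c(\delta)$, then $\mu/N\to1$ and $\log Z=(1+o(1))\beta N\Lambda_N=N^{G_*+o(1)}$, with $G_*>1$.

Inverting (1) for $2<r<p$ gives
$$
\delta_c=k+\frac{2p-r(k+1)}{2(p-k)-r}\quad\text{if}\quad p-k<r<\frac{2p}{k+1}\ \text{ for an integer }1\le k\le p-2,
$$
and $\delta_c=2p/r-1$ otherwise. The first case consists of the intervals $2<r<2p/(p-1)$ and $p-1<r<p$, and also $3<r<10/3$ when $p=5$. On them $\delta_c$ is strictly larger than the scaling prediction. For $p=3$ the prediction fails for all $2<r<3$, and $\delta_c=(10-3r)/(4-r)$.

### C. The critical window

For a finite family $F$ of $p$-sets, let $v(F)$ be the number of sites it covers. Positive weights $(w_a)_{a\in F}$ are *admissible* if
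$$
\sum_{a\in F'}(p-\delta+w_a^2)\le v(F')\qquad\text{for all }F'\subset F.
$$
Let $\kappa$ be the supremum of $\sum_{a\in F}w_ax^a$ over admissible $(F,w)$ and vectors $x\ge0$ with $\sum_ix_i^r\le1$.

**Theorem 2.** Let $\delta<p-1$ and $2\le r\le r_c(\delta)$. Then $\Lambda_N=\lambda_N+o(1+\lambda_N)$ in the following cases.

(a) If $r>\ell$ and $\theta>0$, with $s=r/(r-\ell)$ and
$$\lambda_N=\gamma N^{p/r-1}\,p^{-p/r}\big(D\,\mathbb E|g|^s\big)^{1/s}.$$

(b) If $r\le\ell$ and $g$ is Gaussian, with $0<\kappa<\infty$ and
$$\lambda_N=\gamma N^{p/r-1}\,\kappa\sqrt{2\log N}.$$

For Gaussian couplings, this specifies how to tune $M$ so that $\Lambda_N$ tends to any given $\lambda>0$. It does so at every point of the critical line with $2<r<p$, except $r=2p/(p-1)$ and $(p,r)=(5,10/3)$.

**Theorem 3.** Let $2<r=r_c(\delta)<p$, and suppose that $\Lambda_N\to\lambda\in(0,\infty)$. Then
$$
\frac1N\log Z=\max_{0\le u<1}\Phi_N(u)+o(1),\qquad
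\Phi_N(u)=\beta\lambda u^{p/r}+\frac1r\log(1-u)+f_N\big(\beta(1-u)^{p/r}\big),
$$
and $\Phi_N(\mu/N)=\max\Phi_N+o(1)$. Define
$$
\lambda_{c,N}=\inf_{0<u<1}\frac{f_N(\beta)-f_N(\beta(1-u)^{p/r})-r^{-1}\log(1-u)}{\beta u^{p/r}}\in\Big[\frac1{r\beta},C\Big].
$$
For any $\eta>0$, along any sequence of $N$:

(a) if $\lambda\le\lambda_{c,N}-\eta$, the model is equipartite;

(b) if $\lambda\ge\lambda_{c,N}+\eta$, then w.h.p. $\mu/N\ge(r\beta\lambda)^{-r/(p-r)}$.

The condensed fraction therefore jumps at the transition.

### D. The spherical constraint

For $r=2$ the whole segment $p-1\le\delta\le p$ lies on the critical line and needs a different argument. Let $\mathcal P(\beta)$ be the Crisanti–Sommers value, Eq. (B1) below. This is the free energy obtained by the cavity method in [1].

**Theorem 4.** Let $r=2$.

(a) There is $\alpha_+$, depending only on $p$ and the law of $g$, with the following property. If $M\ge\alpha_+N^{p-1}\log N$, then $N^{-1}\log Z\to\mathcal P(\beta)$ for every $\beta$. Moreover, the spins with $|\sigma_i|>\log N$ carry a vanishing fraction of the constraint.

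(b) Let $g$ be Gaussian and $M=\alpha N^{p-1}\log N$, with $\alpha>0$ fixed and sufficiently small in terms of $p$ and $\beta$. Then w.h.p. $N^{-1}\log Z>\mathcal P(\beta)+1$, and those spins carry a fraction bounded away from zero.

The spherical solution can be restored at every dilution exponent by a constraint that typical points of the sphere already satisfy.

**Corollary 5.** Let $r>r_c(\delta)$, for instance $r=p$. Let $K$ exceed the $r$-th absolute moment of a standard Gaussian. For the spherical model restricted to $\sum_i|\sigma_i|^r\le KN$, one has $N^{-1}\log Z\to\mathcal P(\beta)$.

## III. Light and heavy interactions

For $\sigma\in\mathcal B$, let $\hat\sigma_i$ be the smallest of $1,2,4,\dots$ that is at least $|\sigma_i|$. Then $\sum_i\hat\sigma_i^2\le5N$. A $p$-set is *light* if $\gamma\hat\sigma^a\le1$, and *heavy* otherwise. If $\|\sigma\|_\infty\le CL$, all sets are light. We use freely that w.h.p. $\max_a|g_a|\le C\sqrt{\log N}$.

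### A. Light interactions

**Lemma 6.** For fixed $\sigma\in\mathcal B$ and a family $\mathcal A$ of light sets meeting $S$,
$$
\mathbb E\exp\Big(t\sum_{a\in\mathcal A}J_a\sigma^a\Big)\le\exp\Big(C_t\sum_{i\in S}\hat\sigma_i^2\Big).\tag{2}
$$
W.h.p., uniformly in $\sigma\in\mathcal B$, $S$ and $j$, the light edges with exactly $j$ sites in $S$ contribute $O(N)$ to $H(\sigma)$. They contribute $o(N)$ if $r>2$, $j\ge1$ and $|S|\le N^{1-\epsilon}$.

*Proof.* A light set has $\log\mathbb Ee^{tJ_a\sigma^a}\le C_t\pi\gamma^2(\hat\sigma^a)^2$, and $\pi\gamma^2\le CN^{1-p}$. Summing gives (2).

Given $\hat\sigma$ and $S$, the contribution is affine in each spin. Its modulus is therefore largest at a corner $\sigma_i=\pm\hat\sigma_i$, where (2) holds as well. There are $e^{CN}$ choices of $\hat\sigma$, $S$ and the corner. For $j\ge1$, a union bound gives the estimate $(CN+C_t\sum_{S}\hat\sigma_i^2)/t$ for each fixed $t$. For $j=0$, replace $S$ by $[N]$ in it. Under the last assumptions, Hölder's inequality gives $\sum_S\hat\sigma_i^2=o(N)$, and we let $t\to\infty$. ∎

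### B. Heavy interactions

The *weight* of a family of edges is $\sum|J_a\sigma^a|$. Note that $G(1)=1-(\delta-1)(\frac12-\frac1r)$. So $G_*<1$ if $r>r_c$. If $\delta<p-1$ and $r\le r_c$, then $G_*\ge1$ and $G_*>G(1)$.

**Proposition 7.** W.h.p. the following hold for all $\sigma\in\mathcal B$.

(a) If $r>r_c(\delta)$, the heavy edges have weight at most $\mu N^{-c}$.

(b) If $\delta<p-1$ and $r\le r_c(\delta)$, they have weight at most $N^{G_*+o(1)}$. For each $\eta>0$ there is $c>0$ such that, after discarding weight at most $\mu N^{G_*-1-c}$, every heavy edge satisfies:

- all its spins are large;
- its $k$ largest spins have $|\sigma_i|^r\ge N^{1-\eta}$;
- if $r>\ell$, its other spins have $|\sigma_i|^r\le N^{1-\theta+\eta}$.

*Proof.* We may assume $r\le p$. Indeed, replacing $r>p$ by $p$ at fixed $L$ enlarges $\mathcal B$ and decreases $\mu$.

*Counting.* Let $|V_j|\le n_j$, with $1\le n_1\le\dots\le n_m$ and $m\le p$. W.h.p., for all such sets, the number of edges containing distinct sites $i_j\in V_j$ is at most
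$$
C_0\big(n_m\log N+MN^{-m}n_1\cdots n_m\big).\tag{3}
$$
This is Chernoff's bound, with a union bound over at most $(N+1)^{pn_m}$ choices.

*Blocks.* Give a large spin the value $\hat\sigma_i$ and any other spin the value $L$. A *block* consists of the heavy edges with a given list of values $t_1\ge\dots\ge t_p$. There are $N^{o(1)}$ blocks. Consider one with $Q\ge1$ edges and weight $\mathcal E$, and let $h$ be the number of $t_j>L$. Heaviness gives
$$w:=\gamma t_1\cdots t_p\ge2^{-p},\qquad t_1\ge N^{(\delta-1)/2p-o(1)},$$
so $h\ge1$. Set
$$n_j=2^r\mu/t_j^r,\qquad z=\max\{1,\ Q/(2C_0\log N)\}.$$
Then $1\le n_1\le\dots\le n_p\le N$ and $\mathcal E\le N^{o(1)}zw$. For $j\le h$, at most $n_j$ spins have value $t_j$. By (3),
$$
m\le h\ \text{ and }\ n_m<z\quad\Longrightarrow\quad z\le MN^{-m}n_1\cdots n_m .\tag{4}
$$

*Case $z>n_h$.* Use $w\le2^pw^2$, then (4) with $m=h$, and $n_jt_j^2\le CN$:
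$$
\mathcal E\le N^{1-h+o(1)}L^{2p}\prod_{j\le h}n_jt_j^2\le\mu N^{o(1)}L^{2p}t_1^{2-r}.
$$
For small $\epsilon$ this is at most $\mu N^{-c}$ if $r>2$. If $r=2$ then $G_*>1$, and it is at most $\mu N^{G_*-1-c}$. These blocks may be discarded.

*Case $z\le n_h$.* Write $z=N^b$ and $n_j=N^{y_j}$, and let $m<h$ be the number of $y_j<b$. By (4), $\sum_{j\le m}y_j\ge b+m-\delta-o(1)$, which is trivial for $m=0$. Up to $o(1)$, it follows that
$$
\sum_{j=1}^py_j\ge
\begin{cases}
(\ell+1)b,&m<k,\\
\ell b+(b-\theta)_+,&m=k,\\
\ell b+1-\theta,&m>k.
\end{cases}\tag{5}
$$
Each expression is at least $\ell b+(b-\theta)_+$. Hence
$$
\mathcal E\le\Big(\frac\mu N\Big)^{p/r}N^{\,b-\frac{\delta-1}2+\frac{p-\sum y_j}r+o(1)}\le\Big(\frac\mu N\Big)^{p/r}N^{G(b)+o(1)}.\tag{6}
$$
This proves (a) and the first claim of (b).

*Equality.* In (b), consider a sequence of blocks with $\mathcal E\ge\mu N^{G_*-1-o(1)}$. Since $r<p$, (6) forces $\mu=N^{1-o(1)}$. Any limit point of $(b,y)$ has $G(b)=G_*$. As $G$ is affine on $[\theta,1]$ and $G(1)<G_*$, we get $b\le\theta$, with $b=\theta$ if $r>\ell$. It also has $\sum y_j=\ell b$.

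If $b=0$, all $y_j$ vanish. If $b>0$, (5) forces $m=k$. In both cases $y=(0,\dots,0,b,\dots,b)$, with $k$ zeros. Since $t_j^r=N^{1-y_j+o(1)}$ and $\epsilon<1-\theta$, the three properties eventually hold along the sequence. By compactness, blocks violating them have weight at most $\mu N^{G_*-1-c}$. ∎

## IV. Cavity bounds and the free energy

### A. Two elementary estimates

Let $\nu_{S,m}$ be the analogue of $\nu$ on $\{\tau\in\mathbb R^S:\sum|\tau_i|^r=m\}$, and put $Z_S(m)=\int e^{\beta H}d\nu_{S,m}$. Given $\mu_S=m$, the measure $\nu$ is the product $\nu_{S,m}\otimes\nu_{S^c,N-m}$.

**Lemma 8.** $Z_S(m)$ is nondecreasing in $m$. For $0<\eta<1$,
$$
\log Z_S(m)\ge\beta(1-\eta)^p\max\Big\{H(\tau):\tau\in\mathbb R^S,\ \sum|\tau_i|^r\le m\Big\}-C_\eta|S|.\tag{7}
$$

*Proof.* By homogeneity, $Z_S$ is a convex function of $m^{p/r}$. Its derivative at zero vanishes because $H$ has mean zero. This gives monotonicity, so $Z_S(m)$ is at least the average of $e^{\beta H}$ over the ball.

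Let $\tau^*$ be a maximizer. The ball contains the cube with centre $(1-\eta)\tau^*$ and half-side $\eta(m/|S|)^{1/r}$, which fills a fraction at least $(c\eta)^{|S|}$ of it. The mean of $H$ on the cube is $(1-\eta)^pH(\tau^*)$. Apply Jensen's inequality. ∎

The second estimate is the standard Lindeberg replacement, as in [15].

**Lemma 9.** Let $X_a$ be independent and symmetric. Let $F=\log\int\exp(\sum_aX_a\varphi_a)\,d\rho$, where $\rho$ is a nonzero finite measure and $|\varphi_a|\le c_a$. Then
$$
\operatorname{Var}F\le\sum_ac_a^2\,\mathbb EX_a^2,\qquad \log\mathbb Ee^{t(F-\mathbb EF)}\le2\sum_a\log\mathbb E\cosh(tc_aX_a).
$$
Replacing $X_a$ by a centred Gaussian of equal variance changes $\mathbb EF$ by at most $Cc_a^3\,\mathbb E|X_a|^3$.

*Proof.* We have $|\partial_aF|\le c_a$ and $|\partial_a^3F|\le8c_a^3$. The Efron–Stein inequality gives the first claim, and Taylor's formula the last. By symmetrization, each martingale increment has conditional exponential moment at most $\mathbb E\cosh(tc_a(X_a-X_a'))=(\mathbb E\cosh(tc_aX_a))^2$. ∎

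### B. The equipartite phase

We compare the system with the cavity system from which all large spins are removed.

**Lemma 10.** Let $r>2$ and $0<u_0\le1$. Suppose that w.h.p., for all $\sigma$ with $\mu\le u_0N$ and with $S=S(\sigma)$,
$$
H(\sigma)\le H(\sigma_{S^c})+R(\sigma)+\frac{\mu}{8r\beta}.\tag{8}
$$
Here $R(\sigma)$ is the sum of $J_a\sigma^a$ over a family of light sets meeting $S$, determined by $\sigma$ alone. If the Gibbs sample has $\mu\le u_0N$ w.h.p., the model is equipartite.

*Proof.* Fix $S$ with $1\le|S|\le N^{1-\epsilon}$. Apply Jensen's inequality to the signs in $S$, then Markov's inequality to $\mu_S$, and then monotonicity:
$$
Z\ge\int Z_{S^c}(N-\mu_S)\,d\nu\ge\tfrac12Z_{S^c}(N-2|S|).\tag{9}
$$
The right side does not involve the couplings meeting $S$. In the Gibbs weight of $\{S(\sigma)=S\}$ we may therefore average over those couplings in the numerator alone. By (2), this replaces $e^{\beta R}$ by at most $e^{CL^{2-r}\mu_S}\le e^{\mu_S/8r}$. The integral over $\sigma_{S^c}$ is at most $Z_{S^c}(N-\mu_S)\le Z_{S^c}(N-2|S|)$. So the probability that the event (8) holds, $\mu\le u_0N$ and $S(\sigma)=S$ is at most
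$$
2\int_{\mu_S\ge|S|L^r}e^{\mu_S/4r}d\nu\le2e^{-|S|L^r/4r}\int e^{\mu_S/2r}d\nu .
$$

Under $\nu$ we can write $|\sigma_i|^r=N\Gamma_i/\sum_j\Gamma_j$, with independent Gamma variables of shape $1/r$ and mean one. The sum is independent of the ratios, so $|\sigma_i|^r=\mathbb E[\Gamma_i\mid\sigma]$. By Jensen's inequality the last integral is at most $2^{|S|/r}$. Summing over $S\neq\emptyset$ shows that $\mu=0$ w.h.p.

When $\mu=0$ all sets are light. The same argument with $S=\{i\}$ gives, for $t\ge2$,
$$
\mathbb P(\mu=0,\ |\sigma_i|>t)\le2\int_{|\sigma_i|>t}e^{C\sigma_i^2}d\nu\le C'e^{-t^r/4r}.
$$
This implies both requirements of equipartition. ∎

*Proof of Theorem 1(a).* Proposition 7(a) gives (8) with $u_0=1$, where $R$ collects all light sets meeting $S$. So the model is equipartite. In particular, the fully-connected model is equipartite for every $r>2$.

Now let $r>2$, let $\delta>1$ be arbitrary, and let $\log N\le L'\le CL$. We claim that
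$$
\log\int_{\|\sigma\|_\infty\le L'}e^{\beta H}d\nu=Nf_N(\beta)+o(N).\tag{10}
$$
By Lemma 9, the left side has variance $O(NL^{2p})$. Replacing all $J_a$ by Gaussians changes its mean by $O(N\gamma L^{3p})=o(N)$, and produces the fully-connected model. There the restriction is immaterial by equipartition, and $\log Z$ concentrates by Gaussian concentration. This proves (10).

Equipartition and (10) give the theorem. ∎

By Lemma 6, $|H|\le CN$ on the domain in (10). Hence (10) is uniform for $\beta$ in bounded intervals.

### C. The condensed phase

*Proof of Theorem 1(b).* Lemma 6 and Proposition 7(b) give $N\Lambda_N\le N^{G_*+o(1)}$. A single edge with $|g_a|\ge1/2$ gives $N\Lambda_N\ge N^{G(0)-o(1)}$. If $G_*>G(0)$, then $r>\ell$ and $\theta>0$, and Theorem 2(a) gives the matching lower bound.

The same two estimates bound the edges not contained in $S(\sigma)$ by $O(N+N^{G_*-c})$. By homogeneity, uniformly in $\sigma$,
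$$H(\sigma)\le N\Lambda_N\big[(\mu/N)^{p/r}+o(1)\big].$$
On the other hand, (7) with $S=[N]$ gives $\log Z\ge(1-o(1))\beta N\Lambda_N$. Both assertions follow. ∎

### D. Coexistence in the critical window

*Proof of Theorem 3.* Below, $|S|\le N^{1-\epsilon}$, and all errors are uniform in $S$. By Lemma 6 and Proposition 7(b), the condensate decouples from the bulk:
$$
H(\sigma)=H(\sigma_S)+H(\sigma_{S^c})+o(N)\qquad\text{whenever }S\supset S(\sigma).\tag{11}
$$
In particular $H\le CN$.

*The bulk.* Uniformly for $0\le u\le1-\eta$,
$$
\log\int_{\|\tau\|_\infty\le L}e^{\beta H(\tau)}d\nu_{S^c,(1-u)N}=Nf_N\big(\beta(1-u)^{p/r}\big)+o(N).\tag{12}
$$
To see this, draw $\sigma$ from $\nu$ conditioned on $\|\sigma_S\|_\infty\le\log N$, an event of probability $1-o(1)$. Let
$$\tau=\rho\,\sigma_{S^c},\qquad\rho^r=\frac{(1-u)N}{N-\mu_S}=1-u+o(1).$$
Then $\tau$ has law $\nu_{S^c,(1-u)N}$. The event $\|\tau\|_\infty\le L$ contains $\{\|\sigma\|_\infty\le\log N\}$ and is contained in $\{\|\sigma\|_\infty\le CL\}$. On it, Lemma 6 gives $H(\tau)=(1-u)^{p/r}H(\sigma)+o(N)$. Now apply (10) on both sides.

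*The entropy.* Under $\nu$, $\mu_S/N$ is Beta with parameters $|S|/r$ and $(N-|S|)/r$. Hence $\nu(\mu_S\ge uN)\le(1-u)^{N/r}e^{o(N)}$. For $S\ne\emptyset$ and fixed $u\in(0,1)$, the event $uN\le\mu_S\le uN+1$ has this probability up to a factor $e^{o(N)}$.

*Upper bound.* Sum over the $e^{o(N)}$ possible sets $S=S(\sigma)$. Use (11), (12) and $H(\sigma_S)\le N\Lambda_N(\mu/N)^{p/r}$. The configurations with $\mu/N$ in an interval $I$ then contribute at most $\exp(N\sup_I\Phi_N+o(N))$ to $Z$. Values near $1$ are negligible because $H\le CN$.

*Lower bound.* Let $S$ be the support of a maximizer defining $\Lambda_N$. Restrict to $uN\le\mu_S\le uN+1$ and $\|\sigma_{S^c}\|_\infty\le L$. Then (11), (12) and (7) give $\log Z\ge N\Phi_N(u)-o(N)$.

Together these bounds prove the formula, and also $\Phi_N(\mu/N)=\max\Phi_N+o(1)$.

*The transition.* The ratio defining $\lambda_{c,N}$ is at least $u^{1-p/r}/(r\beta)$, and it is bounded at $u=1/2$. This gives the stated range.

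In case (a), $\Phi_N(u)\le\Phi_N(0)-\beta\eta u^{p/r}$, so $\mu/N\to0$. Let $R$ collect the light sets meeting both $S(\sigma)$ and its complement. For $\mu\le u_0N$, the other edges meeting $S(\sigma)$ contribute at most $(\Lambda_Nu_0^{p/r-1}+N^{-c})\mu$. So (8) holds for small $u_0$, and Lemma 10 applies.

In case (b), put $u_*=(r\beta\lambda)^{-r/(p-r)}$. Any $u$ with $\Phi_N(u)>\Phi_N(0)$ satisfies $\beta\lambda u^{p/r}>u/r$, that is, $u>u_*$. Choosing $u$ with ratio at most $\lambda-\eta/2$ shows that $\max\Phi_N\ge\Phi_N(0)+\beta\eta u_*^{p/r}/2$. Hence w.h.p. $\Phi_N(\mu/N)>\Phi_N(0)$, and $\mu/N>u_*$. ∎

## V. Conclusions

For randomly diluted $p$-spin models with $\delta>1$ and $r\ge2$, we have shown that:

- the condensation threshold is the line (1), parts of which are set by sunflowers;
- above this line dilution leaves the free energy unchanged, and the participation ratio is $O(1/N)$, which excludes a pseudo-localized phase there;
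- in the critical windows covered by Theorem 2, with $r>2$, a first-order transition leads to coexistence of a condensate and a fully-connected bulk at a higher effective temperature;
- on the sphere with Gaussian couplings, the Crisanti–Sommers solution breaks down at $M\asymp N^{p-1}\log N$.

We have not determined the critical constant for $r=2$, or the prefactor of $\Lambda_N$ outside the cases of Theorem 2. For $r>2$ the fully-connected free energy $f_N$ enters as an input. Sparse graphs and the mode-locked graphs of [5,6] are not covered.

## Appendix A: Energy of the condensate

We prove Theorem 2. Write $x=\sigma/N^{1/r}$, and let $e_j$ be the elementary symmetric polynomials. Fix a small $\eta$ and put $U=\{i:|x_i|^r\ge N^{-\eta}\}$, so that $|U|\le N^\eta$.

In both cases $N\lambda_N=N^{G_*+o(1)}$. The light edges, and the edges discarded in Proposition 7(b), therefore contribute $o(N+N\lambda_N)$. For the upper bounds it suffices to estimate $\sum|g_ax^a|$ over the remaining edges.

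### 1. Sunflowers

Put $\zeta=s/r=1/(r-\ell)$. Since $r<2p/(k+1)$ and $\ell\ge2$,
$$r-\ell<\frac{2-(k-1)(\ell-2)}{k+1},\qquad\text{so}\qquad\zeta>\frac{k+1}2 .$$
The following inequality shows that a single core is optimal. For every probability vector $(t_i)$,
$$
e_k(t_1^\zeta,t_2^\zeta,\dots)\le k^{-k\zeta}.\tag{A1}
$$
A product of $k$ entries is at most $k^{-k}$, so it suffices to treat $\zeta=(k+1)/2$. The case $k=1$ is trivial. For $k=2$,
$$\sum_{i<j}(t_it_j)^{3/2}\le\tfrac12\sum_{i<j}t_it_j(t_i+t_j)=\tfrac12\sum_it_i^2(1-t_i)\le\tfrac18 .$$
For $k\ge3$, suppose there are more than $k$ nonzero entries, and merge the two smallest, $y\le y'$. Let $E_j$ be $e_j$ of the other $t_i^\zeta$. The left side of (A1) changes by
$$\big[(y+y')^\zeta-y^\zeta-y'^\zeta\big]E_{k-1}-(yy')^\zeta E_{k-2}.$$
The bracket is at least $(2^\zeta-2)y^\zeta\ge(k-1)y^\zeta$, and $(k-1)E_{k-1}\ge y'^\zeta E_{k-2}$. So the change is nonnegative. Merging until $k$ entries remain proves (A1).

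*Upper bound.* Each remaining edge is $A\cup B$, with a core $A\subset U$ and a petal $B$ on which $|x_i|^r\le N^{\eta-\theta}$. In particular $B\cap U=\emptyset$.

For fixed $k$-sets $A,A'$, a *collision* is a pair of distinct edges $a\supset A$, $a'\supset A'$ sharing a site outside $A\cup A'$. Their expected number is $m\le N^{2\theta-1+o(1)}$. The probability that $t$ edge-disjoint collisions exist is at most $m^t/t!$, as in [16]. So w.h.p., for all $A,A'$, a maximal edge-disjoint family has at most $N^{(2\theta-1)_++\eta}$ members.

Delete the edges of these families for all $A,A'\subset U$. The petals are now disjoint, and the loss is at most $N^{(2\theta-1)_+-\theta\ell/r+C\eta}=o(D^{1/s})$.

By truncation and Bernstein's inequality, the edges containing $A$ satisfy $\sum|g_a|^s=(1+o(1))D\,\mathbb E|g|^s$, uniformly in $A$. Let $y=\sum_{i\in U}|x_i|^r$. Use Hölder's inequality, (A1), and $|x^B|^{r/\ell}\le\ell^{-1}\sum_{i\in B}|x_i|^r$:
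$$
\sum|g_ax^Ax^B|\le\Big(\sum|g_ax^A|^s\Big)^{1/s}\Big(\sum|x^B|^{r/\ell}\Big)^{\ell/r}
\le(1+o(1))(D\,\mathbb E|g|^s)^{1/s}\Big(\frac yk\Big)^{k/r}\Big(\frac{1-y}\ell\Big)^{\ell/r}.
$$
The product of the last two factors is at most $p^{-p/r}$.

*Lower bound.* Take $A=\{1,\dots,k\}$, and keep the edges through $A$ whose petal meets no other petal. Since $\theta<1$, there are $(1+o(1))D$ of them. Set $x_i^r=1/p$ on $A$. On the petal of a kept edge $a$, set $|x_i|^r=|g_a|^s/(p\sum|g_{a'}|^s)$, where the sum is over kept edges. Set $x_i=0$ elsewhere, and choose signs making every term nonnegative.

Then $\sum g_ax^a=p^{-p/r}(\sum|g_a|^s)^{1/s}$, as required. The couplings of sets not containing $A$ are independent of $x$. Their contribution to $H$ is centred, with variance $O(N)$. ∎

### 2. Clusters

For an edge put $w_a=|g_a|/\sqrt{2\log N}$, and let $c(F)=\sum_{a\in F}(p-\delta+w_a^2)$.

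*Small families.* W.h.p. every family of at most $N^{3\eta}$ edges satisfies
$$
c(F)\le v(F)+7p\eta|F|.\tag{A2}
$$
Indeed, there are at most $N^{v+4p\eta n}$ candidates with $n$ members and $v\le pn$ sites. Each is present with $\sum w_a^2\ge y$ with probability at most $\pi^n\eta^{-n/2}N^{-(1-\eta)y}$. For $y=v-(p-\delta)n+7p\eta n$ the product is at most $N^{-\eta n}$. Sum over $v$ and $n$.

*Large families.* Let $\mathcal F$ be the set of edges with at least $k$ sites in $U$. Call two of them adjacent if they share a site outside $U$. A connected family of $n$ edges has
$$v\le|U|+1+(\ell-1)n,\qquad c\ge(\ell-\theta)n.$$
By (A2), applied to connected subfamilies, such a family has at most $CN^\eta$ edges.

If $F\subset\mathcal F$ has more than $N^{3\eta}$ edges, group its components into batches of between $N^{2\eta}$ and $3N^{2\eta}$ edges. Different batches share only sites of $U$. Adding (A2) over the batches gives
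$$
c(F)\le v(F)+8p\eta|F|\qquad\text{for all }F\subset\mathcal F.\tag{A3}
$$

*Upper bound.* Label the sites by decreasing $|x_i|$. Let $F_n\subset\mathcal F$ consist of the edges with at least $k+1$ sites among the first $n$. Then $v(F_n)\le n+(\ell-1)|F_n|$, and (A3) gives $|F_n|\le Cn$. An edge whose $(k+1)$-th site is $n$ has $|x^a|\le|x_n|^\ell\le|x_n|^r$. Summation by parts yields $\sum_{\mathcal F}|x^a|\le C$, with $C$ independent of small $\eta$.

The same argument applies to any admissible family, where $w_a\le\sqrt\delta$. Thus $\kappa<\infty$, and a single edge shows that $\kappa>0$.

By (A3), the nonzero weights $w_a'=(w_a^2-8p\eta)_+^{1/2}$ on $\mathcal F$ are admissible. Since $w_a\le w_a'+\sqrt{8p\eta}$, we obtain $\sum_{\mathcal F}w_a|x^a|\le\kappa+C\sqrt\eta$.

*Lower bound.* Fix an admissible $(F,w)$ and $x\geq0$. Decrease $w$ slightly, so that $c(F')<v(F')$ for all nonempty $F'\subset F$. A given set is an edge with $g_a\ge w_a\sqrt{2\log N}$ with probability $N^{-(p-\delta+w_a^2)+o(1)}$.

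Split $[N]$ into $v(F)$ nearly equal parts, and count the copies of $F$ with these lower bounds and one prescribed site in each part. The variance divided by the squared mean is at most $\sum_{\emptyset\neq F'\subset F}N^{c(F')-v(F')+o(1)}\to0$. So w.h.p. a copy exists.

Select one using only the positive parts of the couplings. Conditionally, its sites span a negative coupling with probability $O(\pi)\to0$. Placing $x$ on this copy gives the lower bound. ∎

## Appendix B: The spherical free energy

### 1. The Crisanti–Sommers formula

We use the following theorem [3,4]. Let $\Xi$ be a polynomial with nonnegative coefficients and $\Xi(0)=\Xi'(0)=0$. On the sphere of radius $\sqrt n$ in $\mathbb R^n$, take a centred Gaussian Hamiltonian of covariance $n\Xi(\sigma\cdot\sigma'/n)$, plus an external field of norm $h\sqrt n$. Then
$$
\frac1n\mathbb E\log Z\to\min_\phi\frac12\Big[h^2\phi(0)+\int_0^1\Big(\Xi''\phi+\frac1\phi-\frac1{1-t}\Big)dt\Big].\tag{B1}
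$$
Here $\phi(t)=\int_t^1\chi$, where $\chi$ is a distribution function on $[0,1]$ equal to one near $t=1$.

The value $\mathcal P(\beta)$ corresponds to $h=0$ and $\Xi=\beta^2\xi$, with $\xi(t)=t^p/2$. From now on $\phi$ is its minimizer. It is concave and nonincreasing, and $\phi(0)(1-t)\le\phi(t)\le1-t$. Comparison with the trial function $\min(1/\beta,1-t)$ gives $\beta^2\phi(0)/4\le\mathcal P(\beta)\le\beta(p+2)/4$. Hence
$$
\beta\phi\le z_0:=p+2.\tag{B2}
$$

We also use the standard Gaussian interpolation bound: changing a covariance by at most $\Delta$ changes the mean log-partition function by at most $\Delta$.

**Lemma 11.** Let $\Omega$ be a deterministic subset of the sphere. Let $\sigma\mapsto\bar\sigma$ be a deterministic map with $\|\bar\sigma\|_\infty\le CL$ and $\|\sigma-\bar\sigma\|_2^2\le uN$ on $\Omega$, where $u\le1$. Then
$$N^{-1}\log\int_\Omega e^{\beta H(\bar\sigma)}d\nu\le\mathcal P(\beta)+C\sqrt u+o(1).$$
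If $\nu(\Omega)\to1$, the left side is also at least $\mathcal P(\beta)-C\sqrt u-o(1)$.

*Proof.* As in (10), Lemma 9 lets us pass to the fully-connected Gaussian couplings. We have
$$
e_m(w)=\Big(\sum_iw_i\Big)^m/m!+O\big(\|w\|_\infty\|w\|_1^{m-1}\big).\tag{B3}
$$
So the covariance of $H(\bar\sigma)$ is $N\xi(\sigma\cdot\sigma'/N)+O(N\sqrt u)+o(N)$. Interpolate to the rotation-invariant model. In that model, the expected Gibbs weight of $\Omega$ is $\nu(\Omega)$. ∎

Taking $\Omega=\{\|\sigma\|_\infty\le\log N\}$ and $\bar\sigma=\sigma$ gives the lower bound in Theorem 4(a).

*Proof of Corollary 5.* The set $\Omega=\{\sum|\sigma_i|^r\le KN\}$ has spherical measure $1-o(1)$. Let $\bar\sigma$ be $\sigma$ with the spins of modulus above $K^{1/r}L$ set to zero. Then $\|\sigma-\bar\sigma\|_2^2=o(N)$ on $\Omega$. Lemma 6 and Proposition 7(a), applied to $K^{-1/r}\sigma$, give $H(\sigma)=H(\bar\sigma)+o(N)$. Apply Lemma 11. ∎

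### 2. Large spins interact as on a forest

Let $M\ge\alpha N^{p-1}\log N$. Put
$$T_a=N^{p/2-1}J_a,\qquad T(x)=\sum_aT_ax^a=H(\sqrt Nx)/N.$$
Norms are now Euclidean. On edges $T_a=\tau g_a$, with $\tau^{-2}\ge2\alpha\log N$, and $\mathbb ET_a^2=(1+o(1))p!/2N$. By Chernoff bounds, w.h.p.
$$
\max_a|T_a|\le\omega,\qquad\max_{|A|=p-1}\sum_iT_{A\cup i}^2\le(1+\omega)\frac{p!}2,\tag{B4}
$$
where $\omega=\omega(\alpha)$ is finite and tends to zero as $\alpha\to\infty$.

Call $u$ *localized* if $q:=\|u\|^2\le1$ and all its nonzero coordinates have modulus at least $N^{-1/2}\log\log N$.

**Lemma 12.** W.h.p. the following hold.

(a) $T$ is bounded and Lipschitz on the unit ball, with constants independent of $N$.

(b) If $\omega$ is small, every localized $u$ admits an ordering of its support, and a family $F$ of edges in the support with distinct last sites, such that
$$T(u)\le\sum_{a\in F}|T_au^a|+C\omega^{1/3}q+o(1).$$
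Here $C$ depends only on $p$, and $o(1)$ is uniform.

*Proof.* For $\|x\|\le1$, let $\hat x_i=2^{-j_i}$ be the smallest power of two that is at least $\max(|x_i|,2/\sqrt N)$. Call $j_i$ the *level* of $i$. Then $\|\hat x\|^2\le20$, and $R_j:=N4^{-j}\ge4$ at all levels. In (b) we take $x=u$ and use only its support, so that $\|\hat x\|^2\le4q$.

Let $\Delta=\sum_jR_j^{-1/2}\log R_j$, summed over the possible levels. It is $O(1)$ in (a) and $o(1)$ in (b).

Order the sites by level, breaking ties by label. Write an edge as $a=A\cup\{i\}$, with $i$ last. Given $\eta\le1$, call it *weak*, *middle* or *strong* according to whether $|T_a|\hat x^A/\hat x_i$ lies in $[0,\eta]$, $(\eta,1/\eta]$ or $(1/\eta,\infty)$.

*Strong edges.* These satisfy $|T_a|\hat x^a\le\eta T_a^2(\hat x^A)^2$. By (B4), they contribute at most $C\eta(1+\omega)\|\hat x\|^2$.

*A union bound.* A *pattern of depth $j$* is a nonempty set $P$ of sites, each with a sign and a level at most $j$, such that $\sum_P4^{-j_i}\le20$. Put $I(P)=3\sum_{i\in P}\log R_{j_i}$. Then
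$$\sum_Pe^{-I(P)}\le R_j^{-1}\Big(1+2\sum_{j'\le j}R_{j'}^{-2}\Big)^N\le R_j^{-1}e^{3N/R_j^2}.$$
Also $\sum_jR_j^{-1}e^{-N/R_j^2}\le CN^{-1/2}\log N$. So for any random variables $Y_{j,P}$, Markov's inequality shows that w.h.p., for all $j$ and $P$,
$$
Y_{j,P}\le\log\mathbb Ee^{Y_{j,P}}+I(P)+4N/R_j^2.\tag{B5}
$$
Let $P_j$ consist of the sites of $x$ with level at most $j$. For $j\ge j_i$ we have $\log R_{j_i}\le(1+j-j_i)\log R_j$. Hence, for integers $d\ge0$,
$$
\sum_j\frac{4^{-j}I(P_{j-d})}{\log R_j}\le C2^{-d}\|\hat x\|^2.\tag{B6}
$$

*Weak edges.* For fixed levels their sum is largest at a corner $x_i=\pm\hat x_i$. At a corner, let $X_j$ be the sum over weak edges whose last site has level $j$. Its terms are independent, symmetric and bounded by $\eta4^{-j}$, and their total variance is at most $C/N$.

Take $t_j=4^j\log R_j/2\eta$. The inequality $\cosh y\le1+y^2e^{|y|}$ gives $\log\mathbb Ee^{t_jX_j}\le Ct_j^2R_j^{1/2}/N$. Apply (B5) to $t_jX_j$, divide by $t_j$, and sum using (B6) with $d=0$. The weak edges contribute at most $C\eta\|\hat x\|^2+C_\eta\Delta$.

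For $\eta=1$ there are no middle edges. Applying the above to $\pm T$ gives $\sup|T|\le C$. The Lipschitz constant of a polynomial of degree $p$ on the unit ball is at most $C_p\sup|T|$. This proves (a).

*Middle edges.* Take $\eta=\omega^{1/3}$, and let $d\ge1$ be the largest integer with $2^d\le\eta/\omega$. A middle edge whose last site has level $j$ satisfies $\hat x^A>2^{d-j}$. So $A\subset P_{j-d}$.

For a fixed pattern $P$ and $i\notin P$, let $D_i$ count the sets $A\subset P$ with $|T_{A\cup i}|\hat x^A>\eta2^{-j}$. The $D_i$ are independent sums of independent Bernoulli variables. By Chebyshev's inequality their means are at most $m=C/(\eta^2R_j)$, so $\mathbb P(D_i\ge n)\le m^n$. Since $R_j\to\infty$ in (b), the variable
$$Y_{j,P}=\tfrac12\log R_j\sum_{i\notin P}(D_i-1)_+$$
satisfies $\log\mathbb Ee^{Y_{j,P}}\le2NR_j^{1/2}m^2\le C_\eta4^jR_j^{-1/2}$.

For each site, keep in $F$ one middle edge ending there, if there is one. Each remaining middle edge at level $j$ contributes at most $4^{-j}/\eta$. By (B5) with $P=P_{j-d}$ and (B6), their total is at most
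$$C\eta^{-1}2^{-d}q+C_\eta\Delta\le C\eta q+o(1).$$
Adding the weak and strong edges proves (b). ∎

### 3. Comparison with the Crisanti–Sommers functional

For localized $u$ with support $S$ and $q<1$, put
$$V(u)=\sum_{A\subset S,\ i\notin S}T_{A\cup i}^2(u^A)^2.$$
This measures the field that $u$ exerts on the other spins. We claim that, if $\omega$ is small in terms of $p$,
$$
\beta T(u)+\frac{\beta^2}2\phi(q)V(u)\le\frac12\int_0^q\Big(\beta^2\xi''\phi+\frac1\phi\Big)dt-c\beta q+o(1).\tag{B7}
$$
Thus the large spins cannot recover the part $[0,q]$ of the functional (B1).

We adapt the usual weighted bound on the spectral radius of a tree. Label $S$ as $1,2,\dots$ in the order of Lemma 12, and put $q_i=u_1^2+\dots+u_i^2$. Let $z$ be positive and nonincreasing. For $a=A\cup\{i\}\in F$,
$$|T_au^a|\le\frac{z(q_{i-1})}2T_a^2(u^A)^2+\frac{u_i^2}{2z(q_{i-1})}.$$
The last sites are distinct, so the second terms sum to at most $\frac12\int_0^qdt/z$. By (B4), the first terms together with $\frac12z(q)V(u)$ sum to at most
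$$
\frac12\sum_{A\subset S}z(q_{\max A})(u^A)^2\sum_iT_{A\cup i}^2\le\frac{1+\omega}2\sum_iz(q_i)\,\xi''(q_{i-1})\,u_i^2\le\frac{1+\omega}2\int_0^qz\,\xi''\,dt.
$$

Since $p\ge3$, there is $t_0\in(0,1)$, depending only on $p$, with $\xi''(t_0)\le1/(4z_0^2)$. Choose $z=\beta\phi+z_0\mathbf 1_{[0,t_0]}$. By (B2), the added term lowers $\frac12(z\xi''+1/z)$ by at least $1/(8z_0)$ on $[0,t_0]$. The gain is at least $t_0q/(8z_0)$. For small $\omega$ it dominates the errors $C\omega^{1/3}q$. This proves (B7), and fixes $\alpha_+$ independently of $\beta$.

### 4. The upper bound

We condition on the large spins and apply replacement to the others, following the strategy of [7].

*Cells.* Fix a large integer $K$, and let $W_n=(\log\log N)^{(2p)^n}$. For every unit vector $x$ there is $W\in\{W_0,\dots,W_{K-1}\}$ such that the coordinates with $W<\sqrt N|x_i|\le W^{2p}$ have squared norm at most $1/K$. We treat each $W$ separately.

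Let $S=\{i:\sqrt N|x_i|>W^{2p}\}$, so that $|S|\le NW^{-4p}$. For each $S$, choose a $1/W$-net within the set of possible vectors $x_S$. In total there are at most $\exp(CNW^{-4p}\log W)$ net points $u$, all localized. Assign $x$ to the cell of a net point within distance $1/W$ of $x_S$. Since $|T|\le C$, cells with $q>1-\eta$ are negligible for a small fixed $\eta$.

Let $y$ be uniform on the sphere of radius $\sqrt{1-q}$ in $\mathbb R^{S^c}$. Let $\bar y$ be $y$ with its coordinates clipped at $\pm W/\sqrt N$, and put
$$Z(u)=\mathbb E_y\Big[\mathbf 1\{\|y-\bar y\|\le2K^{-1/2}\}\,e^{\beta N(T(u+\bar y)-T(u))}\Big].$$
By Lemma 12(a) and the Beta estimate of Sec. IV D, the cell of $u$ contributes to $Z$ at most
$$
Z(u)\exp N\Big[\beta T(u)+\tfrac12\log(1-q)+CK^{-1/2}+o(1)\Big].\tag{B8}
$$

*Concentration.* Fix $u$. Condition on the moduli $|T_a|$ of the sets with exactly one site outside $S$. By (B4) we need only consider $V(u)\le C$. In Lemma 9 these sets have $\sum c_a^2T_a^2\le CNW^2$. The sets with at least two sites outside $S$ have
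$$c_a\le\beta W^2,\qquad\sum c_a^2\,\mathbb ET_a^2\le CNW^{2p}.$$
Take $t=W^{-2p-1}$ in Lemma 9. For fixed $\eta'>0$, the probability that $\log Z(u)$ exceeds its conditional mean by $\eta'N$ is at most $\exp(-\eta'NW^{-2p-1}/2)$. This permits a union bound over the net.

*The mean.* Replace the couplings with at least two sites outside $S$ by Gaussians. Since $\mathbb E|T_a|^3\le C\tau\,\mathbb ET_a^2$, this costs $O(N\tau W^{2p+2})=o(N)$. By (B3), the resulting Gaussian part of the exponent has covariance
$$\beta^2N\Big[\frac{p!}2\sum_{m\ge2}e_{p-m}(u_1^2,u_2^2,\dots)\frac{(y\cdot y')^m}{m!}+O(K^{-1/2})+o(1)\Big].$$
Remove the error by Gaussian interpolation. We have $e_j(u_1^2,u_2^2,\dots)\le q^j/j!$. By Jensen's inequality, adding an independent Gaussian field can only increase the mean. So we may raise the covariance to
$$\beta^2N\big[\xi(q+y\cdot y')-\xi(q)-\xi'(q)\,y\cdot y'\big].$$

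The rest of the exponent is $\beta N\,h\cdot\bar y$, where $h_i=\sum_{A\subset S}T_{A\cup i}u^A$. The conditional mean of $\|h\|^2$ is $V(u)$. Replace $\bar y$ by $y$, at mean cost $CNK^{-1/2}$, and drop the indicator.

Given $h$, this is a spherical model in an external field. Apply (B1) with the trial function $t\mapsto\phi(q+(1-q)t)/(1-q)$. Its free energy per spin is at most
$$\frac{\beta^2}2\phi(q)\|h\|^2+\frac12\int_q^1\Big(\beta^2\xi''\phi+\frac1\phi-\frac1{1-t}\Big)dt+o(1).$$
The error is uniform for $q\le1-\eta$ and bounded $\|h\|$, by equicontinuity. For large $\|h\|$ the inequality follows from the trivial bound $C+\beta\|h\|$. Averaging over $h$ replaces $\|h\|^2$ by $V(u)$.

*Conclusion of Theorem 4(a).* Insert this bound and (B7) into (B8), and use $\log(1-q)=-\int_0^qdt/(1-t)$. The two ranges of integration combine into $\mathcal P(\beta)$. W.h.p. each of the $e^{o(N)}$ cells contributes at most
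$$\exp N\big[\mathcal P(\beta)-c\beta q+CK^{-1/2}+o(1)\big].$$
Letting $K\to\infty$ matches the lower bound of Lemma 11. It also shows that cells with $q$ above any fixed positive number have vanishing Gibbs weight. Every spin with $|\sigma_i|>\log N$ belongs to $S$, so the claim follows. ∎

### 5. Below the threshold

*Proof of Theorem 4(b).* W.h.p. some edge has $g_a\ge\sqrt{\log N}$, that is, $T_a\ge(2\alpha)^{-1/2}$. Put the whole constraint on it and use (7) with $\eta=1/2$:
$$N^{-1}\log Z\ge c_p\beta\alpha^{-1/2}-C.$$
For small $\alpha$ this exceeds $\mathcal P(\beta)+1$.

Let $\bar\sigma$ be $\sigma$ with the spins of modulus above $\log N$ set to zero. By Lemmas 12(a) and 11, the set $\{\|\sigma-\bar\sigma\|^2\le uN\}$ contributes at most $\exp N[\mathcal P(\beta)+C\sqrt u+o(1)]$ to $Z$. For small $u>0$ its Gibbs weight therefore vanishes. ∎
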